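\documentclass[letterpaper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sgn}{sgn}

\title{\LARGE\bf Token counts in the generalised Petri net of a unitary\\
biochemical network govern its worst-case intrinsic noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study stochastic unitary biochemical networks whose propensities are unknown monotone functions of the reactants. We ask what the token numbers of the associated generalised Petri net, which can be negative, reveal about molecular noise. Whenever they are bounded, they give variance bounds with constants independent of the kinetics. Conversely, if the network admits a positive steady flux, the amplification produced by any firing sequence of the net is approached by some time-invariant kinetics, designed for a long finite horizon. For such networks we obtain two characterisations. The variance per reaction event is bounded over all kinetics if and only if finitely many markings are reachable from the reaction vectors. The count of a reaction is always sub-Poissonian, meaning that its variance is at most the elapsed time multiplied by its current mean rate, if and only if its counter can hold only zero or one token; this is equivalent to a simple graph condition. When reactions do not compete and the counter is bounded, the worst-case Fano factor equals the largest number of tokens that the counter can hold.
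\end{abstract}

\section{Introduction and Motivation}

The kinetics of a biochemical network are seldom known, so it is valuable to identify properties that follow from the stoichiometry alone. For deterministic models, piecewise-linear Lyapunov functions certify stability \cite{BG14,AA16} and non-expansiveness \cite{AAS23,DAJS24} for all monotone reaction rates.

Blanchini, Devia and Giordano \cite{BDG21} proved that a unitary network has a structural polyhedral Lyapunov function (PLF) exactly when an associated \emph{generalised Petri net} (GPN) has finite reachable sets. They suggested viewing tokens as molecules, and left stochastic extensions to future work. However, tokens can be negative and leave a node all at once, which molecules do not. Moreover, the GPN comes from a differential inclusion whose gains switch arbitrarily, whereas actual kinetics are fixed functions of the state.

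We therefore ask: \emph{do the token numbers measure anything in the stochastic chemical system, with time-invariant kinetics?} We show that they measure its worst-case noise.

Several general results bound noise from below. Examples are the Fano factor bounds for enzymes \cite{BS15}, the kinetic uncertainty relation \cite{DB19} and trade-offs between copy numbers \cite{And26}. The closest upper bounds we know are the inverse uncertainty relations \cite{BGGG22,VDS25}, which involve a spectral gap and hence depend on the kinetics. For the count of a reaction in a finite irreducible chain at stationarity, \cite{BGGG22} bounds the Fano factor by $1+2q/\epsilon\ge2$, where $q$ is the largest escape rate and $\epsilon$ is the gap of the symmetrised generator. Our constants depend only on the network, and we determine when the Poisson value $1$ is a valid bound.

The tools behind our upper bounds are standard. We use the basic coupling of particle systems \cite{Lig85}; couplings that preserve a relation between two reaction networks are developed in \cite{CBFDW23,CCS26}. Deviation bounds are derived from contracting couplings in \cite{Jou07}, and Aldous \cite{Ald16} uses monotonicity to compare a variance with a mean. The main new ingredient is the converse construction.

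Our results, all for unitary networks with monotone propensities, are the following.
\begin{itemize}
\item The difference between two coupled copies of the system stays in the convex hull of a reachable set of the GPN. Bounded token numbers thus bound the noise (Section~\ref{sec:upper}).
\item If a positive steady flux exists, any firing sequence can be imposed on the intrinsic fluctuations by time-invariant kinetics, over a long finite horizon (Section~\ref{sec:lower}).
\item Under the same hypothesis, a structural noise bound is equivalent to finiteness of the GPN on the stoichiometric subspace, with or without black holes (Section~\ref{sec:equiv}).
\item Under the same hypothesis, a reaction is structurally sub-Poissonian if and only if there is neither competition nor reconvergence upstream of it (Section~\ref{sec:graph}).
\item Without competition, a finite maximal token number is exactly the worst-case Fano factor (Section~\ref{sec:exact}).
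\item We apply the results to a feedforward network, to ribosome traffic and to a translation model (Section~\ref{sec:examples}).
\end{itemize}

\section{Problem Formulation}

Consider $n$ species and $m$ reactions. The copy numbers $x(t)\in\N^n$ form the Markov chain
\begin{equation}\label{eq:sys}
x(t)=x^0+\sum_{j=1}^m S_jN_j(t).
\end{equation}
Here $x^0$ is deterministic, $S_j$ is the $j$th column of the stoichiometric matrix $S$, and $N_j$ counts the firings of reaction $j$, which has propensity $g_j(x(t))$. We write $N=\sum_jN_j$ and $\tilde N_j(t)=N_j(t)-\int_0^tg_j(x(s))\,ds$.

The \emph{reactants} of reaction $j$ are $I_j=\{i:S_{ij}<0\}$. An influx is a reaction with no reactants, and a reversible reaction occupies two columns. A species that is never a reactant is \emph{inert}. Two assumptions hold throughout.

\begin{assumption}\label{as:unit}
The network is unitary: $S_{ij}\in\{-1,0,1\}$.
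\end{assumption}

\begin{assumption}\label{as:kin}
The kinetics are \emph{admissible}. That is, $g_j\ge0$ depends only on the $x_i$ with $i\in I_j$, is nondecreasing in each of them, and vanishes exactly when one of them does. Moreover, $\E N(t)<\infty$ for all $t$ and $x^0$.
\end{assumption}

The last requirement holds, for instance, if the propensities are bounded along the evolution. The next assumption is needed only for converse statements, and is invoked explicitly.

\begin{assumption}\label{as:flux}
There is a \emph{positive steady flux}: a vector $\bar g$ with positive entries such that $(S\bar g)_i=0$ for every species $i$ that is not inert.
\end{assumption}

It holds whenever the deterministic model has a positive equilibrium for some kinetics.

Following \cite{BDG21}, a marking of the GPN is a vector $\tau\in\mathbb Z^n$, and the \emph{moves} are the matrices
\begin{equation}
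\Phi_{ij}=I+S_je_i^\top,\qquad i\in I_j .
\end{equation}
Move $\Phi_{ij}$ empties node $i$ by adding $\tau_iS_j$ to the marking, whatever the sign of $\tau_i$. Let $\Pi$ be the set of all products of moves, including the identity, and let $\mathcal R(\tau)=\{M\tau:M\in\Pi\}$.

For an observable $c^\top x$, $c\in\R^n$, define the \emph{token sets}
\begin{equation}
\mathcal T_j=\{c^\top MS_j:M\in\Pi\},
\end{equation}
and put $\alpha_j=\inf\mathcal T_j$, $\beta_j=\sup\mathcal T_j$ and $\mu(t)=\E\,c^\top(x(t)-x^0)$.

\begin{example}\label{ex:run}
The first network of \cite{BDG21} has reactions $\emptyset\to X_1$, $X_1\to X_2+X_3$, $X_1+X_3\to\emptyset$ and $X_2\to\emptyset$, with $\bar g=(2,1,1,1)$. No move increases $|\tau_1|+|\tau_3|$. For $c=e_3$, the four token sets are therefore bounded in absolute value by $1,2,2,0$.
\end{example}

\begin{definition}
The network has \emph{structurally bounded noise} if there is a constant $\Gamma$ such that $\sum_i\Var x_i(t)\le\Gamma\,\E N(t)$ for all admissible kinetics, all $x^0$ and all $t$.
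\end{definition}

To observe a reaction $o$, we append a \emph{counter}: an inert species produced by $o$ alone. If $c$ selects the counter, then $c^\top(x(t)-x^0)=N_o(t)$.

\begin{definition}
The \emph{Fano factor} of reaction $o$ is $F(t)=\Var N_o(t)/(t\dot\mu(t))$, defined when $t\dot\mu(t)>0$. The reaction is \emph{structurally sub-Poissonian} if $\Var N_o(t)\le t\dot\mu(t)$ for all admissible kinetics, all $x^0$ and all $t$.
\end{definition}

\begin{remark}
If $\dot\mu(t)$ has a positive limit, then $t\dot\mu(t)/\mu(t)\to1$, so $F$ is asymptotically the usual ratio of variance to mean. At finite times, $t\dot\mu$ is the quantity that appears in the kinetic uncertainty relation $\Var c^\top x(t)\ge(t\dot\mu(t))^2/\E N(t)$ of \cite{DB19}.
\end{remark}

\section{Intrinsic Noise and Generalised Petri Net Finiteness}

\subsection{Tokens as discrepancies}\label{sec:upper}

A token can be read as a molecule that one copy of the system has and another lacks. Its sign tells which copy has it.

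\begin{lemma}\label{lem:couple}
Two copies $x(\cdot)$, $x'(\cdot)$ of \eqref{eq:sys} with $x'(0)-x(0)=\tau$ can be coupled so that, almost surely,
\[
x'(t)-x(t)\in\conv\mathcal R(\tau)\quad\text{for all }t\ge0 .
\]
\end{lemma}

\begin{proof}
Let reaction $j$ fire in both copies at rate $\min\{g_j(x),g_j(x')\}$. Let it fire only in the copy with the larger propensity at rate $|g_j(x')-g_j(x)|$. Each copy then has the correct law.

The difference $d=x'-x$ jumps to $d+S_j$ only if $g_j(x')>g_j(x)$. By monotonicity, this requires $d_i\ge1$ for some $i\in I_j$. Likewise, it jumps to $d-S_j$ only if $d_i\le-1$ for some $i\in I_j$. In both cases the new difference is
\[
d+\sgn(d_i)S_j=\Big(1-\frac1{|d_i|}\Big)d+\frac1{|d_i|}\Phi_{ij}d .
\]
The set $\conv\mathcal R(\tau)$ is convex and is mapped into itself by every move, so $d$ never leaves it.
\end{proof}

\begin{theorem}\label{th:upper}
Suppose that the token sets of $c$ are bounded. The following hold for all admissible kinetics, all $x^0$ and all $t$.

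(a) For every $\kappa\in\R$,
\begin{equation}\label{eq:var}
\Var c^\top x(t)\le\kappa\,t\dot\mu(t)+\sum_j\omega_j\,\E N_j(t),
\end{equation}
where $\omega_j=\max\{\alpha_j(\alpha_j-\kappa),\ \beta_j(\beta_j-\kappa)\}$.

(b) If all token sets lie in $[0,K]$, with $K>0$, then $\Var c^\top x(t)\le Kt\dot\mu(t)$ and, for every real $\theta\ne0$,
\begin{equation}\label{eq:mgf}
\log\E\,e^{\theta c^\top(x(t)-x^0)}\le\theta\,\mu\Big(\frac{e^{\theta K}-1}{\theta K}\,t\Big).
\end{equation}
\end{theorem}

\begin{proof}
Let $u(s,y)$ be the mean of $c^\top x(s)$ when $x^0=y$. By Assumption~\ref{as:kin} it is locally bounded in $s$. Conditioning on the first jump shows that it is continuously differentiable in $s$, with
\begin{equation}\label{eq:back}
\dot u(s,y)=\sum_jg_j(y)\Delta_j(s,y),
\end{equation}
where $\Delta_j(s,y)=u(s,y+S_j)-u(s,y)$ and terms with $g_j(y)=0$ are omitted. Lemma~\ref{lem:couple} gives $\alpha_j\le\Delta_j\le\beta_j$.

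(a) Following $u(t-s,x(s))$ from $s=0$ to $s=t$ and using \eqref{eq:back}, we get
\[
c^\top x(t)-u(t,x^0)=\sum_j\int_0^t\Delta_j(t-s,x(s^-))\,d\tilde N_j(s).
\]
The integrands are bounded, and the $\tilde N_j$ are orthogonal square-integrable martingales. Hence
\[
\Var c^\top x(t)=\E\int_0^t\sum_jg_j(x(s))\,\Delta_j(t-s,x(s))^2\,ds .
\]
By convexity, $\Delta_j^2\le\kappa\Delta_j+\omega_j$. Since $\E\int_0^tg_j\,ds=\E N_j(t)$, it remains to check that $\E\,\dot u(t-s,x(s))=\dot\mu(t)$ for almost every $s$.

To this end, differentiate the identity $u(s+h,x^0)=\E\,u(h,x(s))$ at $h=t-s$. The derivative passes under the expectation because $|\dot u(h,x(s))|$ is at most a constant times $\sum_jg_j(x(s))$, which is integrable for almost every $s$.

(b) For $\kappa=K$ we have $\omega_j\le0$, which gives the variance bound. Next, put $\lambda=(e^{\theta K}-1)/(\theta K)>0$. By convexity, $e^{\theta y}-1\le\theta\lambda y$ for $y\in[0,K]$. By \eqref{eq:back}, the process $V(s)=\exp\{\theta u(\lambda(t-s),x(s))\}$ has drift
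\[
V(s)\sum_jg_j\big(e^{\theta\Delta_j}-1-\theta\lambda\Delta_j\big)\le0 .
\]
It is thus a nonnegative local supermartingale, and $\E V(t)\le V(0)$. This is \eqref{eq:mgf}.
\end{proof}

If $\mu(t)/t\to v$, the right-hand side of \eqref{eq:mgf}, divided by $t$, tends to $v(e^{\theta K}-1)/K$. This is the value for a Poisson stream of bursts of size $K$ with the same mean rate.

\subsection{Realising a firing sequence}\label{sec:lower}

If all propensities were constant and equal to $\bar g$, the variance of $c^\top x(t)$ would be $t\sum_j\bar g_j(c^\top S_j)^2$. We show that a slight monotone dependence on the state can replace each $S_j$ by $MS_j$, for any $M\in\Pi$.

The difficulty is that time-invariant kinetics have no clock with which to order the moves. We order them through a hierarchy of thresholds, described by the next lemma and constructed in the Appendix. We write $|\cdot|$ for the maximum norm.

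\begin{lemma}\label{lem:cascade}
Let $M=\Phi_{i_Lj_L}\cdots\Phi_{i_1j_1}$, $R\ge1$, $T>0$ and $0<\eps\le2^{-L-1}$. There are bounded nondecreasing Lipschitz functions $\psi_1,\dots,\psi_L:\R\to\R$ and points $z^-,z^+\in\R^n$ with the following property. Put $\Psi(z)=\sum_sS_{j_s}\psi_s(z_{i_s})$. Let $z,\xi:[-1,T]\to\R^n$ be right-continuous with left limits and satisfy
\begin{gather}
z(t)=z^-+\int_{-1}^t\Psi(z(t'))\,dt'+\xi(t),\label{eq:int}\\
\sup_{[-1,0]}|\xi|<R,\qquad\sup_{[0,T]}|\xi-\xi(0)|<\eps .\label{eq:good}
\end{gather}
Then $|z(T)-z^+-M\xi(0)|\le2^{L+2}\eps$.
\end{lemma}

In words, the disturbance accumulates freely during $[-1,0]$, and is then multiplied by $M$ within a time $T$ as short as we wish.

\begin{theorem}\label{th:lower}
Let $\bar g$ be as in Assumption~\ref{as:flux}, and let $c\in\R^n$, $M\in\Pi$ and $\eta>0$. There are bounded admissible kinetics, a state $x^0$ and a time $t\ge1/\eta$ such that $|\E g_j(x(s))-\bar g_j|\le\eta$ for all $j$ and all $s\le t$, and
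\begin{equation}\label{eq:lower}
\frac1t\Var c^\top x(t)\ge\sum_j\bar g_j\,(c^\top MS_j)^2-\eta .
\end{equation}
Each propensity can be taken strictly increasing in its reactants wherever it is positive.
\end{theorem}

\begin{proof}
We first work on $\mathbb Z^n$. Fix $R,T,\eps$ and apply Lemma~\ref{lem:cascade}. For large $\Omega$, the functions
\[
\hat g_j(y)=\bar g_j+\Omega^{-1/2}\sum_{s:\,j_s=j}\psi_s(\Omega^{-1/2}y_{i_s})
\]
are positive and nondecreasing, depend only on the reactants, and are uniformly within $O(\Omega^{-1/2})$ of $\bar g_j$. Let $y(\cdot)$ be the chain with these propensities, started at $\lfloor\Omega^{1/2}z^-\rfloor$, and set
\[
z(r)=\Omega^{-1/2}\big[y(\Omega(r+1))-\Omega(r+1)S\bar g\big].
\]
Since $S\bar g$ vanishes on all reactants, $z$ satisfies \eqref{eq:int} with
\[
\xi(r)=\Omega^{-1/2}\sum_jS_j\tilde N_j(\Omega(r+1))+O(\Omega^{-1/2}).
\]

The martingales $\Omega^{-1/2}\tilde N_j(\Omega r)$ are orthogonal, their jumps tend to zero, and their predictable variations tend to $\bar g_jr$. By the martingale central limit theorem \cite[Thm.~7.1.4]{EK86}, $\xi$ converges in law, as $\Omega\to\infty$, to
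\[
\xi_\infty(r)=\sum_j\sqrt{\bar g_j}\,S_jW_j(r+1),
\]
where the $W_j$ are independent standard Brownian motions.

Let primes denote an independent copy. Define
\[
J(\xi,\xi')=\tfrac12\big(|c^\top M(\xi(0)-\xi'(0))|-2^{L+3}\eps\|c\|_1\big)_+^2
\]
if both paths satisfy \eqref{eq:good}, and $J=0$ otherwise. By Lemma~\ref{lem:cascade},
\[
\Var c^\top z(T)=\tfrac12\E\big(c^\top z(T)-c^\top z'(T)\big)^2\ge\E J(\xi,\xi').
\]
The functional $J$ is nonnegative and lower semicontinuous under uniform convergence, and the limit paths are continuous. Therefore
\[
\liminf_{\Omega\to\infty}\Var c^\top z(T)\ge\E J(\xi_\infty,\xi_\infty').
\]
Let $T\to0$, and then $\eps\to0$ and $R\to\infty$. The right-hand side tends to $\Var c^\top M\xi_\infty(0)=\sum_j\bar g_j(c^\top MS_j)^2$. For $t=\Omega(1+T)$ we have $\Var c^\top y(t)=\Omega\Var c^\top z(T)$. We can thus choose $R,\eps,T$, and then $\Omega$, so that $y$ satisfies the required estimates with $\eta/2$ in place of $\eta$.

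To return to $\N^n$, take a large integer $\Lambda$, put $x^0=y(0)+\Lambda\mathbf 1$, and set
\[
g_j(x)=\hat g_j(x-\Lambda\mathbf 1)\prod_{i\in I_j}\frac{x_i}{1+x_i}.
\]
These kinetics are admissible, strictly increasing as required, and bounded uniformly in $\Lambda$. Also, $g_j(y+\Lambda\mathbf 1)\to\hat g_j(y)$ for every $y$. Construct all the chains by thinning the same Poisson processes. Almost surely, $x(\cdot)-\Lambda\mathbf 1$ coincides with $y(\cdot)$ on $[0,t]$ for all large $\Lambda$, and the number of jumps is dominated by a single Poisson variable. By dominated convergence, the estimates hold for $x$ when $\Lambda$ is large.
\end{proof}

\subsection{The equivalence and its interpretation}\label{sec:equiv}

\begin{theorem}\label{th:equiv}
Under Assumption~\ref{as:flux}, the following are equivalent.
\begin{itemize}
\item[(i)] The set $\mathcal R(S_j)$ is finite for every reaction $j$.
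\item[(ii)] There is a polyhedral norm on $\operatorname{Im}S$ that no move increases.
\item[(iii)] The network has structurally bounded noise.
\end{itemize}
\end{theorem}

\begin{proof}
If (i) holds, the convex hull of the sets $\pm\mathcal R(S_j)$ is the unit ball required in (ii). If (ii) holds, each $\mathcal R(S_j)$ is a bounded set of integer vectors, which gives (i).

Theorem~\ref{th:upper}, with $\kappa=0$ and $c=e_i$, shows that (i) implies (iii). Finally, assume (iii) and let $\eta\to0$ in Theorem~\ref{th:lower}. We obtain
\[
\sum_j\bar g_j(e_i^\top MS_j)^2\le\Gamma\sum_j\bar g_j
\]
for all $i$ and all $M\in\Pi$. Every $\bar g_j$ is positive, so (i) follows.
\end{proof}

The norm in (ii) is a weak structural PLF in the sense of \cite{BG14,BDG21}, restricted to the stoichiometric subspace. When $S$ has full row rank, (i) is exactly the finiteness condition of \cite{BDG21}. In that case, under Assumption~\ref{as:flux}, the absence of a structural PLF has a physical meaning: suitable kinetics amplify the noise beyond any prescribed level.

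The two bounds are also quantitatively close. At mean fluxes $\bar g$ and with $\kappa=0$, the variance rate in \eqref{eq:var} is $\sum_j\bar g_j\sup_M(c^\top MS_j)^2$. The best rate in \eqref{eq:lower} is obtained by exchanging the sum and the supremum, so the two differ by a factor of at most $m$.

\begin{example}
In Example~\ref{ex:run}, $\Var x_3(t)\le\E[N_1+4N_2+4N_3](t)$ for all admissible kinetics. At mean fluxes $\bar g$ this is $10t$. Constant propensities would give $2t$, while $M=\Phi_{13}$ gives the lower bound $(6-\eta)t$.
\end{example}

A \emph{black hole} \cite{BDG21} is a node whose tokens are erased as soon as they appear. Its stochastic counterpart is a species clamped at a positive copy number.

\begin{corollary}\label{cor:holes}
Under Assumption~\ref{as:flux}, clamping a set $P$ of species yields structurally bounded noise if and only if the GPN with black holes at $P$ reaches finitely many markings from each $S_j$.
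\end{corollary}

\begin{proof}
Both operations delete the rows of $S$ indexed by $P$. This preserves Assumption~\ref{as:flux}, so Theorem~\ref{th:equiv} applies to the reduced network.
\end{proof}

\section{Structurally Sub-Poissonian Reactions}

We now fix a reaction $o$ and let $c$ select its counter. The signs and sizes of the token numbers then become relevant.

\subsection{A graph characterisation}\label{sec:graph}

Reaction $j$ \emph{acts on} reaction $k$ if $S_{ij}\ne0$ for some $i\in I_k$. It is \emph{upstream} of $k$, and $k$ is \emph{downstream} of $j$, if $j=k$ or a chain of actions leads from $j$ to $k$.

The \emph{trimmed network} retains the reactions upstream of $o$, their reactants and the counter. Reactions whose columns have become equal are identified. Discarded reactions do not change the retained species, so their token sets are $\{0\}$, and the other token sets are unaffected by trimming. Consider two conditions on the trimmed network.
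\begin{itemize}
\item[(C1)] \emph{No competition}: no species is a reactant of two distinct reactions.
\item[(C2)] \emph{No reconvergence}: no species is produced by two distinct reactions that are downstream of a common reaction.
\end{itemize}
Both can be checked by graph search, without exploring the markings of the GPN.

\begin{theorem}\label{th:sub}
Under Assumption~\ref{as:flux}, the following are equivalent.
\begin{itemize}
\item[(i)] Reaction $o$ is structurally sub-Poissonian.
\item[(ii)] $\mathcal T_j\subseteq\{0,1\}$ for every $j$.
\item[(iii)] Conditions (C1) and (C2) hold.
\end{itemize}
Assumption~\ref{as:flux} is needed only to deduce (ii) from (i).
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i). Apply Theorem~\ref{th:upper}(b) with $K=1$.

(i) $\Rightarrow$ (ii). Suppose that, for some $M$, the integers $y_j=c^\top MS_j$ include a value $y_k\notin\{0,1\}$. The vector $S\bar g$ is supported on inert species, so every move fixes it. Hence $\sum_j\bar g_jy_j=c^\top S\bar g=\bar g_o$. Since $y_j^2\ge y_j$ for all $j$ and $y_k^2\ge y_k+2$,
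\begin{equation}\label{eq:gap}
\sum_j\bar g_jy_j^2\ge\bar g_o+2\bar g_k .
\end{equation}
The kinetics of Theorem~\ref{th:lower} have $\dot\mu(t)=\E g_o(x(t))\le\bar g_o+\eta$, so they violate (i) when $\eta$ is small.

The rest of the proof takes place in the trimmed network.

(ii) $\Rightarrow$ (C1). We first show that, for every $d\ne0$, there is $M\in\Pi$ with $c^\top Md\ne0$. Draw an arc from species $i$ to species $p$ if some reaction $k$ has $i\in I_k$ and $S_{pk}\ne0$. After trimming, every species has a path to the counter. Take $i$ in the support of $d$ at minimal distance from the counter. If $i$ is not the counter, take the first arc $i\to p$ of a shortest path, with its reaction $k$. Then $d_p=0$, so $(\Phi_{ik}d)_p=S_{pk}d_i\ne0$. The claim follows by induction on the distance.

Now let distinct reactions $j,k$ share a reactant $i$, and put $d=S_j-S_k\ne0$. Then $\Phi_{ik}S_j=d$ and $\Phi_{ij}S_k=-d$. By the claim, $\mathcal T_j$ or $\mathcal T_k$ contains a negative number, against (ii).

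It remains to show that, under (C1), condition (ii) is equivalent to (C2). Let $P_i$ be the set of reactions that produce species $i$. By (C1), $(Sr)_i=\sum_{l\in P_i}r_l-r_k$ for $i\in I_k$. Hence the markings reachable from $S_j$ are the vectors $Sr$, where $r$ starts at $e_j$ and move $\Phi_{ik}$ performs the update
\begin{equation}\label{eq:update}
r_k:=\sum_{l\in P_i}r_l .
\end{equation}
The counter holds $r_o$ tokens. The vector $r$ is nonnegative and is supported on the reactions downstream of $j$.

If (C2) holds, at most one term in \eqref{eq:update} is nonzero. All entries of $r$ then stay in $\{0,1\}$.

If (C2) fails, some species $p$ has two producers downstream of some $j$. It is not the counter, so it is a reactant of some $k$. Updating along a spanning tree rooted at $j$ makes $r_l\ge1$ for every $l$ downstream of $j$. Move $\Phi_{pk}$ then gives $r_k\ge2$, and updating along a path from $k$ to $o$ gives $r_o\ge2$.
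\end{proof}

The two graph conditions exclude the two ways in which (ii) can fail. Competition brings negative tokens to the counter, and reconvergence brings several tokens at once.

\subsection{The exact worst case without competition}\label{sec:exact}

\begin{proposition}\label{pr:exact}
If (C1) holds and $K=\max_j\beta_j$ is finite, then the supremum of $F(t)$ over all admissible kinetics, initial states and times equals $K$.
\end{proposition}

\begin{proof}
The token sets are nonnegative by \eqref{eq:update}, so $F\le K$ by Theorem~\ref{th:upper}(b). For the reverse inequality, we make a rare event trigger a burst of at least $K$ firings of $o$. We may work in the trimmed network, since identified reactions can share a propensity and discarded ones do not affect $N_o$.

Take $j$ with $\beta_j=K$, and let $\mathcal D$ be the set of reactions downstream of $j$. Split $\mathcal D$ into strongly connected components for the relation ``acts on''. A species that is both produced and consumed within a component has only one producer in $\mathcal D$. Otherwise, after making $r\ge1$ on $\mathcal D$, each tour of a cycle through that species would increase the entry of its consumer, and $K$ would be infinite.

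Define $\hat r$ to be $0$ outside $\mathcal D$ and $1$ on the component of $j$, whose \emph{root} is $j$. Treat the other components in topological order. Among the species consumed but not produced in a component, \emph{select} a species $p$ that maximises $\sum_{l\in P_p}\hat r_l$. Give $\hat r$ this value on the whole component, and call the consumer of $p$ its root. Finally, in every component take a spanning tree from the root, and for each of its arcs select a species through which the parent acts on the child. The updates \eqref{eq:update} preserve the inequality $r\le\hat r$, so $\hat r_o\ge K$.

Start with no molecules of the selected species and with $\max_k\hat r_k$ molecules of every other species. Use the propensities $g_k=\gamma_k\prod_{i\in I_k}\min\{x_i,1\}$, where $\gamma_j=\eps$, $\gamma_k=1$ on $\mathcal D\setminus\{j\}$, and $\gamma_k=\eps^2$ elsewhere.

Initially, $j$ is the only reaction of $\mathcal D$ that can fire. If it fires once and no other slow event occurs, each $k\in\mathcal D$ eventually fires exactly $\hat r_k$ times in total. Let $A(s)$ be the number of firings of $o$ in this burst up to time $s$ after its start. For fixed $t$, as $\eps\to0$,
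\begin{align*}
\Var N_o(t)&=\eps\int_0^t\E A(s)^2\,ds+O(\eps^2),\\
\dot\mu(t)&=\eps\,\E A(t)+O(\eps^2).
\end{align*}
Since $A(s)$ increases to $\hat r_o$, letting $\eps\to0$ and then $t\to\infty$ gives $F\to\hat r_o\ge K$.
\end{proof}

\section{Noise in Biochemical Models}\label{sec:examples}

\begin{example}\textbf{(Amplification in a feedforward network.)}
Consider
\begin{gather*}
\emptyset\to X_1,\quad\emptyset\to X_2,\quad X_1+X_2\to X_3,\\
X_3\to X_4,\quad X_3\to\emptyset,\quad X_4\to\emptyset,
\end{gather*}
with $\bar g=(2,2,2,1,1,1)$. Nothing is recycled, and only the influxes increase the number of molecules. Yet the GPN allows the sequence
\[
e_1\mapsto e_3-e_2\mapsto e_4-e_2\mapsto e_1-e_3+e_4\mapsto e_1+e_4,
\]
so $e_1+ke_4\in\mathcal R(S_1)$ for every $k\in\N$. By Theorem~\ref{th:lower}, for each $k$ there are kinetics, an initial state and a time $t$ with $\Var x_4(t)\ge(2k^2-1)t$, although only about $9t$ events occur.

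If $X_2$ becomes a black hole, every marking reachable from a reaction vector has at most one positive and one negative token. With $X_2$ clamped, $\Var x_4(t)\le\E N(t)$ for all admissible kinetics.
\end{example}

\begin{example}\textbf{(Ribosome traffic.)}
In the exclusion model of translation \cite{MGP68}, with ribosomes covering one site each, site $i$ is either occupied ($O_i$) or vacant ($V_i$). The reactions are
\[
V_1\to O_1,\quad O_i+V_{i+1}\to V_i+O_{i+1},\quad O_\ell\to V_\ell .
\]
Every species has one producer and one consumer, so (C1) and (C2) hold. Let $N_o$ count the completed proteins and let $v$ be their stationary rate. For every length $\ell$ and all positive site-dependent rates, Theorem~\ref{th:upper}(b) gives
\begin{gather*}
\limsup_{t\to\infty}\frac{\Var N_o(t)}{\E N_o(t)}\le1,\\
\limsup_{t\to\infty}\frac1t\log\E e^{\theta N_o(t)}\le v(e^\theta-1).
\end{gather*}
For uniform bulk rates, the asymptotic variance is known exactly \cite{DEM95}. The bounds above need no exact solution. They persist if the ribosomes are drawn from, and returned to, a finite pool.
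\end{example}

\begin{example}\textbf{(Translation with reversible binding.)}
The model of \cite{DM14} analysed in \cite{BDG21} is
\begin{gather*}
X_1+X_2\rightleftharpoons X_3\to X_4+X_2,\\
X_4\to X_5\to X_6\to X_7\to X_8+X_9,\\
X_8\to X_1,\qquad X_9\to X_{10}\to\emptyset .
\end{gather*}
Let $o$ be the reaction that releases the protein $X_9$, and let the subscript ``$-$'' denote the unbinding reaction. Condition (C1) fails at $X_3$, so $o$ is not structurally sub-Poissonian. We can say by how much.

Among the forward reactions, each species has one producer and one consumer. Write the markings as $Sr$, with $r$ supported on the forward reactions. Every move, including the unbinding one, copies one entry of $r$ onto another. (This is the mechanism behind the max--min Lyapunov functions of \cite{AA16}.) Hence the forward token sets lie in $\{0,1\}$, and $\mathcal T_-=\{-1,0\}$. With $\kappa=1$, inequality \eqref{eq:var} gives
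\[
\Var N_o(t)\le t\dot\mu(t)+2\,\E N_-(t).
\]
By \eqref{eq:gap} and Theorem~\ref{th:lower}, this is asymptotically attained at every positive steady flux. The worst-case Fano factor at mean fluxes $\bar g$ is thus $1+2\bar g_-/\bar g_o$.
\end{example}

\section{Concluding Discussion}

The GPN was introduced as a test for deterministic stability, in which only finiteness matters. We have shown that, for unitary networks with a positive steady flux, it also describes the worst case of the stochastic model. Its finiteness on the stoichiometric subspace decides whether the noise is structurally bounded. The tokens that reach a counter decide whether a reaction is structurally sub-Poissonian.

The upper bounds hold for all admissible kinetics and at all times. The converse statements use the full class of monotone kinetics, and the propensities in Theorem~\ref{th:lower} depend on the horizon. We do not claim that the same conditions are necessary for mass-action kinetics alone, or for fluctuations at stationarity. Finding the exact conditions in those two settings is a natural next step.

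\appendix[Proof of Lemma~\ref{lem:cascade}]

For $L=0$, take $\Psi=0$ and $z^\pm=0$. Let $L\ge1$. Move $s$ will be performed by a flux that runs until coordinate $i_s$ reaches a threshold. Earlier moves are faster and travel farther than later ones. Signs are chosen so that later moves push this coordinate away from its threshold.

\emph{Construction.} For signs $\sigma_s=\pm1$, put
\[
b_s=\sigma_sS_{j_s},\quad f_s=\sigma_se_{i_s},\quad a_{su}=f_s^\top b_u\in\{0,\pm1\}.
\]
Then $a_{ss}=-1$ and $\Phi_s:=\Phi_{i_sj_s}=I+b_sf_s^\top$. Choose $\sigma_L,\dots,\sigma_1$, in this order, so that the first nonzero term of $a_{s,s+1},\dots,a_{sL}$, if there is one, equals $-1$.

Set $t_L=T$ and define, for $s=L,\dots,1$,
\begin{gather*}
\delta_s=2^LR+2+4\sum_{u>s}(\delta_u+h_u),\\
h_s=4\delta_s/t_s,\qquad t_{s-1}=\eps\Big/\sum_{u\ge s}h_u .
\end{gather*}
Then $t_{s-1}\le t_s/2$, and so $h_s(t_s-t_{s-1})\ge2\delta_s$. Let $H(y)=\min\{1,\max\{0,y/\eps\}\}$ and
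\[
\vartheta_s=\sum_{u\le s}a_{su}\delta_u,\qquad
\psi_s(y)=\sigma_sh_sH(\sigma_sy-\vartheta_s).
\]
Each $\psi_s$ is bounded, Lipschitz and nondecreasing, and
\[
\Psi(z)=\sum_sh_sH(y_s)\,b_s,\qquad y_s:=f_s^\top z-\vartheta_s .
\]
Finally, put $w=\Psi(0)$, $z^-=-w$ and $z^+=\sum_s\delta_sb_s$.

\emph{The interval $[-1,0]$.} Consider a point $z=tw+\zeta$, with $-1\le t\le0$ and $|\zeta|\le R$. There,
\[
y_s=f_s^\top\zeta-\sum_{u\le s}a_{su}\delta_u-|t|\sum_ua_{su}h_uH(-\vartheta_u).
\]
Let $v\le s$ be the least index with $a_{sv}\ne0$. Then
\[
-a_{sv}y_s\ge\delta_v-R-\sum_{u>v}(\delta_u+h_u)\ge2>\eps .
\]
Hence $H(y_s)$ does not depend on $t$ or $\zeta$, and $\Psi(tw+\zeta)=w$. Since $\Psi$ is Lipschitz, \eqref{eq:int} has a unique solution. It is therefore $z(t)=tw+\xi(t)$ on $[-1,0]$. From now on, $\zeta=\xi(0)=z(0)$.

\emph{The interval $[0,T]$.} Define the continuous nondecreasing functions $r_s(t)=\int_0^th_sH(y_s)\,dt'$, so that
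\begin{equation}\label{eq:z}
z(t)=\xi(t)+\sum_sr_s(t)b_s .
\end{equation}
Their target values are $\rho_s=\delta_s+f_s^\top\Phi_{s-1}\cdots\Phi_1\zeta$. A move at most doubles the maximum norm, so $|\rho_s-\delta_s|\le2^{L-1}R$. Consequently,
\begin{equation}\label{eq:size}
\delta_s/2\le\rho_s-1,\qquad\rho_s+1\le3\delta_s/2 .
\end{equation}
By induction on $s$,
\begin{equation}\label{eq:tele}
\zeta+\sum_{u\le s}(\rho_u-\delta_u)b_u=\Phi_s\cdots\Phi_1\zeta .
\end{equation}
Multiply \eqref{eq:tele} by $f_s^\top$ and use $f_s^\top\Phi_s=0$. Together with \eqref{eq:z}, this gives
\begin{equation}\label{eq:y}
y_s=\rho_s-r_s+\sum_{u<s}a_{su}(r_u-\rho_u)+Q_s+f_s^\top(\xi-\zeta),
\end{equation}
where $Q_s=\sum_{u>s}a_{su}r_u$. By \eqref{eq:good}, the last term is at most $\eps$ in absolute value.

Put $\eps_s=3\eps+\sum_{u<s}\eps_u=3\cdot2^{s-1}\eps<1$. We prove by induction on $k$ that
\begin{equation}\label{eq:ind}
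|r_s(t_k)-\rho_s|\le\eps_s\quad\text{for all }s\le k .
\end{equation}
There is nothing to prove for $k=0$. Assume the claim for $k-1$. By the choice of the times, $r_k(t_{k-1})\le\eps$ and $\sum_{u>k}r_u(t_k)\le\eps$.

Let $t^*$ be the first time in $[t_{k-1},t_k]$ at which some $r_s$ equals $\rho_s+1$, or $t^*=t_k$ if there is none. We work on $\mathcal J=[t_{k-1},t^*]$. By monotonicity, $r_s\ge\rho_s-\eps_s$ on $\mathcal J$ for all $s<k$.

First, $Q_s\le\eps$ on $\mathcal J$ for every $s\le k$. Indeed, the terms with $u>k$ contribute at most $\eps$. If any index $u$ with $s<u\le k$ has $a_{su}\ne0$, let $v$ be the first one, so that $a_{sv}=-1$. If $v=k$, its term is nonpositive. If $v<k$, then \eqref{eq:size} gives
\[
r_v\ge\frac{\delta_v}2\ge\frac32\sum_{u>v}\delta_u\ge\sum_{u>v}r_u ,
\]
so that $Q_s\le0$.

Second, $r_s\le\rho_s+\eps_s$ on $\mathcal J$ for $s=1,\dots,k$. Suppose that this holds for all smaller indices. Then \eqref{eq:y} yields $y_s\le\rho_s+\eps_s-r_s$. Thus $r_s$ cannot increase while it is at or above $\rho_s+\eps_s$, and it is not above this value at time $t_{k-1}$. This proves the bound. Since $\eps_s<1$, it also follows that $t^*=t_k$.

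Third, $|Q_k|\le\eps$ on $\mathcal J$, so \eqref{eq:y} yields $y_k\ge\rho_k-\eps_k-r_k+\eps$. Hence $r_k$ grows at the full speed $h_k$ as long as $r_k\le\rho_k-\eps_k$. Since $h_k(t_k-t_{k-1})\ge2\delta_k>\rho_k$, it reaches that value by time $t_k$. This establishes \eqref{eq:ind}.

Finally, \eqref{eq:z}, \eqref{eq:tele} and \eqref{eq:ind} with $k=L$ give
\[
|z(T)-z^+-M\zeta|\le\eps+\sum_s\eps_s\le2^{L+2}\eps ,
\]
as claimed. \qed

\begin{thebibliography}{99}
\bibitem{BG14} F. Blanchini and G. Giordano, ``Piecewise-linear Lyapunov functions for structural stability of biochemical networks,'' \emph{Automatica}, vol.~50, 2014.
\bibitem{AA16} M. A. Al-Radhawi and D. Angeli, ``New approach to the stability of chemical reaction networks: Piecewise linear in rates Lyapunov functions,'' \emph{IEEE Trans. Automat. Control}, vol.~61, 2016.
\bibitem{AAS23} M. A. Al-Radhawi, D. Angeli and E. D. Sontag, ``On structural contraction of biological interaction networks,'' arXiv:2307.13678.
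\bibitem{DAJS24} A. Duvall, M. A. Al-Radhawi, D. D. Jatkar and E. D. Sontag, ``Interplay between contractivity and monotonicity for reaction networks,'' arXiv:2404.18734.
\bibitem{BDG21} F. Blanchini, C. A. Devia and G. Giordano, ``Structural polyhedral stability of a biochemical network is equivalent to finiteness of the associated generalised Petri net,'' arXiv:2109.01709.
\bibitem{BS15} A. C. Barato and U. Seifert, ``Universal bound on the Fano factor in enzyme kinetics,'' arXiv:1505.03450.
\bibitem{DB19} I. Di Terlizzi and M. Baiesi, ``Kinetic uncertainty relation,'' \emph{J. Phys. A}, vol.~52, 02LT03, 2019.
\bibitem{And26} D. F. Anderson, ``Noise tradeoffs, stationary information flow, and structural balance in unit-birth networks,'' arXiv:2605.15401.
\bibitem{BGGG22} G. Bakewell-Smith, F. Girotti, M. Gu\c{t}\u{a} and J. P. Garrahan, ``Inverse thermodynamic uncertainty relations: General upper bounds on the fluctuations of trajectory observables,'' arXiv:2210.04983.
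\bibitem{VDS25} V. T. Vo, A. Dechant and K. Saito, ``Inverse thermodynamic uncertainty relation and entropy production,'' arXiv:2503.14204.
\bibitem{Lig85} T. M. Liggett, \emph{Interacting Particle Systems}. Springer, 1985.
\bibitem{CBFDW23} F. A. Campos, S. Bruno, Y. Fu, D. Del Vecchio and R. J. Williams, ``Comparison theorems for stochastic chemical reaction networks,'' \emph{Bull. Math. Biol.}, vol.~85, 2023.
\bibitem{CCS26} D. Cappelletti, G. Cuniberti and P. Siri, ``Computable sufficient conditions for comparing stochastic reaction networks with mass-action or monotone kinetics,'' arXiv:2604.00756.
\bibitem{Jou07} A. Joulin, ``Poisson-type deviation inequalities for curved continuous-time Markov chains,'' \emph{Bernoulli}, vol.~13, 2007.
\bibitem{Ald16} D. J. Aldous, ``Weak concentration for first passage percolation times on graphs and general increasing set-valued processes,'' \emph{ALEA}, vol.~13, 2016.
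\bibitem{EK86} S. N. Ethier and T. G. Kurtz, \emph{Markov Processes: Characterization and Convergence}. Wiley, 1986.
\bibitem{MGP68} C. T. MacDonald, J. H. Gibbs and A. C. Pipkin, ``Kinetics of biopolymerization on nucleic acid templates,'' \emph{Biopolymers}, vol.~6, 1968.
\bibitem{DEM95} B. Derrida, M. R. Evans and K. Mallick, ``Exact diffusion constant of a one-dimensional asymmetric exclusion model with open boundaries,'' \emph{J. Stat. Phys.}, vol.~79, 1995.
\bibitem{DM14} D. Del Vecchio and R. M. Murray, \emph{Biomolecular Feedback Systems}. Princeton University Press, 2014.
\end{thebibliography}

\end{document}
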